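\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{Time Reversal of a Critically Loaded Queue with Scheduled Traffic:\\ The Cauchy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single server queue with unit service times, whose customers are scheduled one time unit apart and miss their appointments by i.i.d.\ perturbations distributed as $\xi$. When $\e|\xi|<\infty$, reversing the traffic in time can turn a stable queue into an unstable one. We ask how heavy the tails of $\xi$ can be before the mean workload $\e W(t)$ ceases, to first order, to depend on the direction of time. The threshold lies at Cauchy tails. If $\e\min(|\xi|,t)/\log t\to\infty$, the forward and reversed mean workloads are asymptotically equal. If $\e\min(\xi^+,t)/\log t$ and $\e\min(\xi^-,t)/\log t$ have finite limits $a$ and $b$, then $\e W(t)/\log t$ converges to an explicit constant $\gamma(a,b)$, and $\gamma(a,b)>\gamma(b,a)$ whenever $a>b$. If the two truncated means equal $a\log t+O(1)$ and $b\log t+O(1)$, with $a>0$ or $b>1$, we obtain an expansion of branching random walk type,
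\[
\e W(t)=\gamma(a,b)\log t-\tfrac{3}{2\theta}\log\log t+O(1),
\]
with $\theta$ explicit. Under the same conditions, this formula with $t=1/(1-\rho)$ gives the steady-state mean workload as the load $\rho$ increases to $1$.
\end{abstract}

\section{Introduction}

This paper concerns the $S/D/1$ queue, in which a single server with deterministic service times is fed by \textit{scheduled traffic}. We take the spacing of the schedule as the unit of time. Customer $j\in\Z$ has an appointment at time $j+U$ and arrives at time $j+U+\xi_j$. The perturbations $\xi_j$ are independent and identically distributed (i.i.d.) real random variables (rv's), and $U$ is an independent uniform rv on $[0,1]$. The arrivals then form a stationary point process of unit rate, and we write $N(s,t]$ for the number of them in $(s,t]$. With unit service times the queue is critically loaded. If it starts empty, its workload at time $t$ is
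\[
W(t)=\sup_{0\le s\le t}\big[N(s,t]-(t-s)\big].
\]
Reversing the traffic in time amounts to replacing each $\xi_j$ by $-\xi_j$, so that late and early customers exchange roles. We write $W^*$ for the resulting workload.

Scheduled traffic is a basic model for appointment systems, and goes back to \citet{Winsten}. Our starting point is the theorem of \citet{AG22}: when $\e|\xi_0|<\infty$, the critically loaded queue is stable if and only if $\xi_0^+=\max(\xi_0,0)$ is bounded. There is no such condition on $\xi_0^-=\max(-\xi_0,0)$, so $W$ can be stable while $W^*$ is not. For Pareto-like perturbations with tail index $\alpha>1$, \citet{ACGX} showed that the workload grows at rate $\log t/\log\log t$. For $0<\alpha<1$, \citet{AG12} proved that the rescaled traffic converges to a fractional Brownian motion, and \citet{ESY} bounded the expected maximal discrepancy by a multiple of $t^{(1-\alpha)/2}$ in the symmetric case. Gaussian limits for still heavier tails appear in \citet{AG23}. These Gaussian limits are invariant under time reversal. None of these results covers $\alpha=1$, a case which is also the borderline for the rigidity of perturbed lattices \citep{PS}.

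Thus the queue is sensitive to the direction of time at one end of the scale of tails, and has a reversible limit at the other. We ask where the change occurs, and what the queue does at that point. The answer involves only the truncated means
\[
D_\pm(t)=\e\min(\xi_0^\pm,t),\qquad D(t)=D_+(t)+D_-(t).
\]
Theorem~\ref{T1} shows that, for every perturbation law, $\sqrt{\e W(t)}$ and $\sqrt{\e W^*(t)}$ differ by at most an absolute constant times $\sqrt{\log t}$. It also shows that $\e W(t)/\e W^*(t)\to1$ whenever $D(t)/\log t\to\infty$.

At the threshold we use one of the following two conditions, in which $a,b\in[0,\infty)$ and $t\to\infty$:
\begin{align}
D_+(t)&=a\log t+o(\log t), & D_-(t)&=b\log t+o(\log t);\label{A1}\\
D_+(t)&=a\log t+O(1), & D_-(t)&=b\log t+O(1).\label{A2}
\end{align}
A Cauchy law of scale $\sigma$ satisfies \eqref{A2} with $a=b=\sigma/\pi$. Neither condition requires a density or regularly varying tails. Put
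\begin{equation}\label{gamma}
\psi(u)=a(e^u-1-u)+b(e^{-u}-1+u),\qquad \gamma=\gamma(a,b)=\inf_{u>0}\frac{1+\psi(u)}{u}.
\end{equation}
The function $u\psi'(u)-\psi(u)$ increases from $0$ to $\infty$ if $a>0$, and from $0$ to $b$ if $a=0$. So if $a>0$ or $b>1$, the infimum is attained at the unique $\theta>0$ with
\begin{equation}\label{theta}
\theta\psi'(\theta)-\psi(\theta)=1,
\end{equation}
and $\gamma=\psi'(\theta)$. If $a=0$ and $b\le1$, then $\gamma=b$.

Theorem~\ref{T2} shows that $\e W(t)/\log t\to\gamma(a,b)$ under \eqref{A1}. Since $\gamma(a,b)>\gamma(b,a)$ when $a>b$, the asymmetry is then visible at first order, however large $a$ and $b$ may be; see Corollary~\ref{C1}. Our most precise result is Theorem~\ref{T3}. Under \eqref{A2}, with $a>0$ or $b>1$, it gives
\begin{equation}\label{mu}
\e W(t)=\mu(t)+O(1),\qquad\text{where }\ \mu(t)=\gamma\log t-\frac{3}{2\theta}\log\log t,
\end{equation}
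together with the same expansion for the time-averaged workload and for the steady-state mean in heavy traffic. For example, if $\Pro(\xi_0>x)=1/x$ for $x\ge1$, then
\[
\e W(t)=(e-1)\log t-\tfrac32\log\log t+O(1),\qquad\text{whereas}\qquad \e W^*(t)\sim\log t .
\]

The factor $3/2$ is the one that \citet{Bramson} found for branching Brownian motion. It appears because the numbers of overdue and early customers are logarithmically correlated in time. Their Poisson analogues underlie the cascades of \citet{BM}, and when $ab=0$ the first-order constant corresponds to an endpoint of the spectrum of covering frequencies in \citet{BF}. To reach an error of $O(1)$, we follow the plan used by \citet{BZ} for the Gaussian free field: compare with a branching random walk from above, and with a translation invariant version of it from below. Gaussian comparison inequalities do not apply to our field, whose skewness is the source of the asymmetry. Their place is taken by Proposition~\ref{Pint}, which shows that fields made of Poisson intervals on the line can also be compared through their two-point functions alone.

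\section{The Main Results}

We first prove the bound that holds for all perturbation laws. We then develop the comparisons needed at the threshold, and finally return to the queue. The letters $c,C$ denote positive constants whose values may change from line to line. Unless called absolute, they may depend on the law of $\xi_0$, but never on $n$, $t$, $\rho$ or $U$. The constants $C_\beta$ may also depend on $\beta$.

Put $K_j=\lceil U+\xi_j\rceil$. Given $U$, these rv's are i.i.d., and $|K_j-\xi_j|\le2$. For integers $s\le t$ we have $N(s,t]=\sum_jI(s<j+K_j\le t)$, which has conditional mean $t-s$. Also, for integer $t$,
\begin{equation}\label{disc}
0\le W(t)-\max_{s=0,\dots,t}\big[N(s,t]-(t-s)\big]\le1 .
\end{equation}
For real $t$ we have $\e|W(t)-W(\lceil t\rceil)|\le2$. By stationarity, $W(t)$ has the law of $\sup_{0\le s\le t}[N(-s,0]-s]$, so $\e W(t)$ is non-decreasing. \textit{All computations involving the $K_j$'s are made conditionally on $U$.} The bounds are uniform in $U$, and can be averaged at the end.

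For a finite set $T$, a vector $x\in\R^T$ and $\beta>0$, define
\[
F_\beta(x)=\frac1\beta\log\sum_{s\in T}e^{\beta x(s)},\qquad \pi_x(s)=e^{\beta(x(s)-F_\beta(x))}.
\]
We write $\langle\cdot\rangle_x$, $\var_x$ and $\cov_x$ for mean, variance and covariance under the probability vector $\pi_x$, and $\|\cdot\|$ for the supremum norm. The function $F_\beta$ is $1$-Lipschitz, and is non-increasing in $\beta$. Its first and second derivatives at $x$ are $z\mapsto\langle z\rangle_x$ and $(z,z')\mapsto\beta\cov_x(z,z')$. Moreover,
\begin{equation}\label{soft}
\max x\le F_\beta(x)\le\max x+\beta^{-1}\log|T|,\qquad \pi_y\le e^{2\beta\|y-x\|}\pi_x .
\end{equation}

Interpolation with $F_\beta$ is a standard device; see, for example, \citet{CCK}. In the following version, the error is bounded by a small multiple of the quantity being estimated.

\begin{prop}\label{Pcov}
Let $X=\sum_j\zeta_j$ and $X'=\sum_j\zeta_j'$ be $L^2$-convergent sums of independent centered random vectors in $\R^T$. Suppose that, for each $j$, the vectors $\zeta_j$ and $\zeta_j'$ have the same covariance matrix and have norm at most $\kappa$. If $\beta\kappa\le2$, then
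\[
\e F_\beta(X)\le e^{C\beta\kappa}\,\e F_\beta(X'),
\]
where $C$ is absolute.
\end{prop}

\begin{proof}
Since $F_\beta$ is Lipschitz, we may assume that the sums are finite. Take the two families independent. Independently for each $j$, let $\zeta_j^\lambda$ equal $\zeta_j$ with probability $\lambda$ and $\zeta_j'$ otherwise. Put
\[
X^\lambda=\sum_j\zeta_j^\lambda,\qquad X_j=X^\lambda-\zeta_j^\lambda,\qquad \Phi(\lambda)=\e F_\beta(X^\lambda),\qquad q_j=\beta\,\e\var_{X_j}(\zeta_j).
\]
Because the covariances agree, $q_j$ is unchanged if $\zeta_j$ is replaced by $\zeta_j'$ or $\zeta_j^\lambda$.

If $\|z\|\le\kappa$ and $0\le u\le1$, then by \eqref{soft}, $\var_{x+uz}(z)$ lies within a factor $e^{2\beta\kappa}$ of $\var_x(z)$. By Taylor's formula and centering, both $\e F_\beta(X_j+\zeta_j)-\e F_\beta(X_j)$ and its analogue for $\zeta_j'$ lie between $e^{-2\beta\kappa}q_j/2$ and $e^{2\beta\kappa}q_j/2$. Hence
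\[
\Phi'(\lambda)=\sum_j\e\big[F_\beta(X_j+\zeta_j)-F_\beta(X_j+\zeta_j')\big]\le\sinh(2\beta\kappa)\sum_jq_j .
\]
Similarly, $\langle z\rangle_{x+z}\ge\langle z\rangle_x+e^{-2\beta\kappa}\beta\var_x(z)$. Since $F_\beta(x)\ge\langle x\rangle_x$, this gives
\[
\Phi(\lambda)\ge\sum_j\e\langle\zeta_j^\lambda\rangle_{X^\lambda}\ge e^{-2\beta\kappa}\sum_jq_j .
\]
Thus $\Phi'\le C\beta\kappa\,\Phi$, and it remains to integrate over $[0,1]$.
\end{proof}

\begin{theorem}\label{T1}
(i) There is an absolute constant $C$ such that, for every law of $\xi_0$ and all $t\ge2$,
\[
\Big|\sqrt{\e W(t)}-\sqrt{\e W^*(t)}\Big|\le C\sqrt{\log t}.
\]
(ii) If $D(t)/\log t\to\infty$, then $\e W(t)/\log t\to\infty$ and $\e W(t)/\e W^*(t)\to1$ as $t\to\infty$.
\end{theorem}

\begin{proof}
We may take $t$ to be an integer. Let $T=\{0,\dots,t\}$, $L=\log(t+1)$ and $X(s)=N(s,t]-(t-s)$. Given $U$, the vector $X$ is the sum of the independent centered vectors
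\[
\zeta_j(s)=I(s<j+K_j\le t)-\Pro(s<j+K_j\le t),
\]
which have norm at most $1$.

(i) Let $x=\e\max X$ and $y=\e\max(-X)$, averaged over $U$ as well. Both are non-negative, and $|x-\e W(t)|\le1$ by \eqref{disc}. Since $-X(s)=[N(0,s]-s]-[N(0,t]-t]$, we have $y=\e\max_{s\in T}[N(0,s]-s]$. Applying \eqref{disc} to the traffic reflected about $t/2$ gives $|y-\e W^*(t)|\le1$.

By Proposition~\ref{Pcov} with $\zeta_j'=-\zeta_j$, and by \eqref{soft}, $x\le e^{C\beta}(y+L/\beta)$ for all $\beta\in(0,1]$. The choice $\beta=\sqrt{L/(y+L)}$ yields $x\le y+C\sqrt{L(y+L)}$, and hence $\sqrt x\le\sqrt y+C\sqrt L$. The same holds with $x$ and $y$ exchanged.

(ii) Let $X^{(i)}$ be $2^{-i/2}$ times the sum of $2^i$ independent copies of $X$. If we group the copies in $X^{(i+1)}$ in pairs, Proposition~\ref{Pcov} applies to $X^{(i+1)}$ and $X^{(i)}$ with $\beta=1$ and $\kappa=2^{(1-i)/2}$. These values of $\kappa$ are summable, so $\e F_1(X^{(i)})\le C\,\e F_1(X)$ for all $i$. By the central limit theorem and uniform integrability, the centered Gaussian vector $\Gamma$ with the covariance of $X$ satisfies
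\begin{equation}\label{gauss}
\e\max\Gamma\le C(\e\max X+L).
\end{equation}
For $|s-s'|=d$, summing the variances of the indicators gives
\[
\var\big(\Gamma(s)-\Gamma(s')\big)=d-\e(d-|K_0-K_1|)^+=\e\min(|K_0-K_1|,d)\ge\tfrac12D(d)-C .
\]
For the last step, restrict to the event that $|\xi_1|$ is at most its median. Sudakov's inequality says that $k$ jointly Gaussian centered rv's whose pairwise differences have variance at least $\sigma^2$ have expected maximum at least $c\sigma\sqrt{\log k}$. Applied to the multiples of $\lfloor\sqrt t\rfloor$ in $T$, it gives $\e\max\Gamma\ge c\,(D(\lfloor\sqrt t\rfloor)\log t)^{1/2}$ for large $t$. So \eqref{gauss} implies that $\e W(t)/\log t\to\infty$, and the last assertion follows from (i).
\end{proof}

We next turn to the threshold, where we need comparisons that lose only an additive constant. From now on, $T$ is a finite interval of integers. An \textit{interval field} is a random vector
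\[
X=\sum_A(P_A^+-P_A^-)\,\mathbf 1_A ,
\]
where $A$ ranges over the intervals of integers in $T$, and the $P_A^\pm$ are independent Poisson rv's with means $\nu_\pm(A)$. Its \textit{two-point functions} are
\[
\Sigma_\pm(s,s')=\sum_{A\ni s,s'}\nu_\pm(A).
\]
We use the same terms for fields on $\Z$ whose intervals have bounded length; their restrictions to $T$ are again interval fields. The next result is an analogue of the Gaussian inequality of \citet{Kahane}. Interpolating between intensities is a known technique \citep{HPS}. The additional ingredient is the identity \eqref{quantile}, which uses the order structure of the line.

\begin{prop}\label{Pint}
Let $X$ and $X'$ be interval fields on $T$, and let $\kappa\ge0$. Suppose that, for both signs and all $s,s'\in T$,
\[
\Sigma_\pm(s,s')\ge\Sigma_\pm'(s,s')-\kappa,\qquad \Sigma_\pm(s,s)\le\Sigma_\pm'(s,s)+\kappa .
\]
Then $\e F_\beta(w+X)\le\e F_\beta(w+X')+C_\beta\kappa$ for every $w\in\R^T$, where $C_\beta$ depends only on $\beta$.
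\end{prop}

\begin{proof}
We have $F_\beta(x\pm\mathbf 1_A)-F_\beta(x)=g_\pm(\pi_x(A))$, where
\[
g_\pm(p)=\beta^{-1}\log\big(1+(e^{\pm\beta}-1)p\big).
\]
Both functions are smooth and concave on $[0,1]$, and vanish at $0$. Let $X^\lambda$ be the interval field with intensities $\lambda\nu_\pm+(1-\lambda)\nu_\pm'$. Differentiating with respect to the Poisson means gives
\begin{equation}\label{deriv}
\frac{d}{d\lambda}\e F_\beta(w+X^\lambda)=\e\sum_\pm\sum_A\big(\nu_\pm(A)-\nu_\pm'(A)\big)\,g_\pm\big(\pi_{w+X^\lambda}(A)\big).
\end{equation}
Fix a sign, which we omit from the notation, and a probability vector $\pi$ on $T$ with quantile function $Q:(0,1)\to T$. Since $A$ is an interval, $J=Q^{-1}(A)$ is an interval of length $p=\pi(A)$. Therefore
\[
g(p)=g'(0)p+\int_0^p(p-x)g''(x)\,dx=g'(0)\int_Jdu+\iint_{u<u',\ u,u'\in J}g''(u'-u)\,du\,du' .
\]
Summing over $A$, we obtain
\begin{equation}\label{quantile}
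\sum_A\nu(A)g(\pi(A))=g'(0)\int_0^1\Sigma(Q(u),Q(u))\,du+\iint_{0<u<u'<1}g''(u'-u)\,\Sigma(Q(u),Q(u'))\,du\,du' .
\end{equation}
Subtract the same identity for $\nu'$. Since $g''\le0$, the hypotheses bound the difference above by $\kappa\,(|g'(0)|+\int_0^1|g''|)$. So \eqref{deriv} is at most $C_\beta\kappa$.
\end{proof}

The next proposition allows us to replace each customer by a Poisson number of customers.

\begin{prop}\label{Ppoi}
Let $\zeta_j$ be finitely many independent random vectors in $\{-1,0,1\}^T$, and put $p_j(s)=\Pro(\zeta_j(s)\ne0)$. Independently for each $j$, let $\hat\zeta_j$ be the sum of a Poisson$(1)$ number of independent copies of $\zeta_j$. Then, for every $w\in\R^T$,
\[
\Big|\e F_\beta\Big(w+\sum_j\zeta_j\Big)-\e F_\beta\Big(w+\sum_j\hat\zeta_j\Big)\Big|\le C_\beta\max_{s\in T}\sum_jp_j(s)^2,
\]
where $C_\beta$ depends only on $\beta$.
\end{prop}

\begin{proof}
Fix $j$ and $x\in\R^T$. Let $\zeta,\zeta',\zeta^{(1)},\zeta^{(2)},\dots$ be independent copies of $\zeta_j$, and put $x_k=x+\zeta^{(1)}+\dots+\zeta^{(k)}$ and $\phi(k)=\e F_\beta(x_k)$. By \eqref{soft} and Jensen's inequality,
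\begin{align*}
|\phi(k+2)-2\phi(k+1)+\phi(k)|&=\beta\,\Big|\e\int_0^1\!\!\int_0^1\cov_{x_k+u\zeta+u'\zeta'}(\zeta,\zeta')\,du\,du'\Big|\\
&\le\beta e^{4\beta(k+2)}\,\e\big[\langle|\zeta\zeta'|\rangle_x+\langle|\zeta|\rangle_x\langle|\zeta'|\rangle_x\big]
\le2\beta e^{4\beta(k+2)}\langle p_j^2\rangle_x .
\end{align*}
Hence $|\phi(k)-\phi(0)-k(\phi(1)-\phi(0))|\le2\beta k^2e^{4\beta k}\langle p_j^2\rangle_x$. Averaging $k$ over the Poisson$(1)$ law gives
\begin{equation}\label{onej}
|\e F_\beta(x+\hat\zeta_j)-\e F_\beta(x+\zeta_j)|\le C_\beta\langle p_j^2\rangle_x .
\end{equation}
Now let $\zeta_j^\lambda$ equal $\hat\zeta_j$ with probability $\lambda$ and $\zeta_j$ otherwise, independently over $j$. Put $X^\lambda=w+\sum_j\zeta_j^\lambda$ and $X_j=X^\lambda-\zeta_j^\lambda$. The event $\{\|\zeta_j^\lambda\|\le1\}$ is independent of $X_j$ and has probability at least $2/e$. By \eqref{soft}, it follows that $\e\pi_{X_j}(s)\le C_\beta\,\e\pi_{X^\lambda}(s)$. So \eqref{onej} yields
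\[
\Big|\frac{d}{d\lambda}\e F_\beta(X^\lambda)\Big|\le C_\beta\sum_j\e\langle p_j^2\rangle_{X_j}\le C_\beta\,\e\Big\langle\sum_jp_j^2\Big\rangle_{X^\lambda},
\]
which proves the result.
\end{proof}

We will compare the traffic with two interval fields on $\Z$. Throughout, $n\ge1$ and $r=2^n$.
\begin{itemize}
\item The field $B_n$ has $\nu_+(A)=a\log2$ and $\nu_-(A)=b\log2$ for each dyadic interval $A=[i2^k,(i+1)2^k)$, with $i\in\Z$ and $0\le k<n$.
\item The field $G_n$ has $\nu_+(A)=2^{-k}a\log2$ and $\nu_-(A)=2^{-k}b\log2$ for each interval $A=[i,i+2^k)$, with $i\in\Z$ and $0\le k<n$.
\end{itemize}
In both fields, the contributions of the $n$ lengths to a given site are i.i.d.\ copies of a rv $Z$, the difference of independent Poisson rv's with means $a\log2$ and $b\log2$. The restriction of $B_n$ to $[0,r)$ is the $n$th generation of a binary branching random walk with i.i.d.\ steps distributed as $Z$.

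When $a>0$ or $b>1$, put
\[
v=(\gamma+a-b)\log2,\qquad m_n=vn-\frac3{2\theta}\log n .
\]
Since $\log\e e^{uZ}=(\psi(u)+(a-b)u)\log2$, equation \eqref{theta} gives
\begin{equation}\label{tilt}
2\,\e e^{\theta(Z-v)}=1,\qquad \e\big[(Z-v)e^{\theta(Z-v)}\big]=0 .
\end{equation}

\begin{prop}\label{Pup}
Suppose that $a>0$ or $b>1$, and take $T=[0,r)$. There are constants $0<c_0\le\beta_0<\infty$ such that
\[
\sup_n\e\exp\big(c_0(F_{\beta_0}(B_n)-m_n)\big)<\infty .
\]
\end{prop}

\begin{proof}
Continue the branching random walk forever, and let $\cM_k$ be the maximum of its $k$th generation. We use Theorem~3 of \citet{ABR}. For binary branching with non-constant i.i.d.\ steps that have all exponential moments and satisfy \eqref{tilt}, it states that $\e\cM_k=m_k+O(1)$ and that $\Pro(|\cM_k-\e\cM_k|\ge y)\le Ce^{-cy}$ for all $k$ and $y$.

By \eqref{tilt}, $Z$ takes values on both sides of $v$. So we can choose $\delta>0$ such that $p=\Pro(Z\ge v+2\delta)\in(0,1)$. Put
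\[
\beta_0=\delta^{-1}\log(1/p),\qquad \cM^*=\sup_{k\ge0}\big[\cM_{n+k}-(v+\delta)k\big].
\]
Since $m_{n+k}\le m_n+vk$, a union bound gives $\Pro(\cM^*>m_n+y)\le Ce^{-cy}$ for $y\ge0$.

Starting from each particle $s$ of generation $n$, follow the line of first children, and let $\tau_s$ be the number of steps that precede the first step smaller than $v+2\delta$. Then $B_n(s)+\delta\tau_s\le\cM^*$. The $\tau_s$ are independent of each other and of $B_n$, and
\[
\Pro(\delta\tau_s>x)\ge p\min(1,e^{-\beta_0x}),\qquad x\in\R .
\]
On the event $\{F_{\beta_0}(B_n)\ge z\}$ we have $\sum_se^{-\beta_0(z-B_n(s))}\ge1$. On this event, the conditional probabilities given $B_n$ of the events $\{B_n(s)+\delta\tau_s>z\}$ therefore sum to at least $p$, and one of these events occurs with conditional probability at least $1-e^{-p}$. Consequently,
\[
\Pro(F_{\beta_0}(B_n)\ge m_n+y)\le(1-e^{-p})^{-1}\Pro(\cM^*>m_n+y)\le Ce^{-cy},
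\]
and any sufficiently small $c_0$ will do.
\end{proof}

The matching lower bound is a second moment calculation. We use the barrier of \citet{AS}, raised slightly so that pairs of sites can be handled without a tree structure.

\begin{prop}\label{Plow}
If $a>0$ or $b>1$, then $\e\max_{0\le s<r}G_n(s)\ge m_n-C$ for all even $n$.
\end{prop}

\begin{proof}
Let $Z_i(s)$ be the contribution to $G_n(s)$ of the intervals of length $2^{n-i}$, and put $V_k(s)=\theta\sum_{i\le k}(v-Z_i(s))$. Let $(S_k)$ be a random walk started at $0$, whose steps have the law of $\theta(v-Z)$ under the density $2e^{\theta(Z-v)}$. By \eqref{tilt}, these steps have mean zero and finite positive variance, and for every Borel set $\mathcal B$,
\begin{equation}\label{mto}
\Pro\big((V_i(s))_{i\le k}\in\mathcal B\big)=2^{-k}\,\e\big[e^{S_k};\,(S_i)_{i\le k}\in\mathcal B\big].
\end{equation}
Put $\alpha_k=0$ for $k\le n/2$, and $\alpha_k=\frac32\log n$ for $n/2<k\le n$. We need three facts that hold for every random walk with mean zero and finite positive variance, lattice or not; see (A.1), (A.3) and Lemma~A.3 of \citet{AS}. For $k\ge1$ and $x\ge0$,
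\begin{equation}\label{rw}
\Pro\Big(\min_{i\le k}S_i\ge-x\Big)\le\frac{C(1+x)}{\sqrt k},\qquad \sup_z\Pro(z\le S_k\le z+x)\le\frac{C(1+x)}{\sqrt k}.
\end{equation}
Also, there is a constant $C_0$ such that, for all large even $n$, the event
\[
\cA=\{S_k\ge\alpha_k\text{ for all }k\le n,\ S_n\le\alpha_n+C_0\}
\]
has probability at least $cn^{-3/2}$.

\smallskip
\textit{Step 1: raising the barrier.} For $x,y\ge0$ and $z\in\R$,
\begin{equation}\label{ballot}
\Pro\Big(\min_{i\le k}S_i\ge-x,\ \min_{2k/3\le i\le k}S_i\ge z,\ S_k\le z+y\Big)\le C(1+x)(1+y)^2k^{-3/2}.
\end{equation}
Indeed, on this event the partial sums of the first $\lfloor k/3\rfloor$ steps are at least $-x$. The partial sums of the last $\lfloor k/3\rfloor$ steps, read backwards, are at most $y$. Given both groups of steps, the sum of the remaining ones must lie in an interval of length $y$. So \eqref{ballot} follows from \eqref{rw}, applied to $S$ and $-S$.

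For $0\le k<n$, applying \eqref{ballot} to the walk after time $k$ gives
\begin{equation}\label{after}
\Pro(\cA\mid S_0,\dots,S_k)\le C(1+S_k-\alpha_k)(n-k)^{-3/2}\quad\text{on }\{S_k\ge\alpha_k\}.
\end{equation}
Let $f_k=\min(k,n-k)^{1/10}$. For $0<k<n$ we also have
\[
\Pro(S_i\ge\alpha_i\text{ for all }i\le k,\ S_k\le\alpha_k+f_k)\le Cf_k^2k^{-3/2}.
\]
If $k\le3n/4$, this is \eqref{ballot} with $x=z=0$ and $y=\alpha_k+f_k\le Cf_k$. If $k>3n/4$, it is \eqref{ballot} with $x=0$, $z=\alpha_n$ and $y=f_k$. Together with \eqref{after}, it yields
\[
\Pro(\cA,\ S_k\le\alpha_k+f_k)\le Cn^{-3/2}\min(k,n-k)^{-6/5}.
\]
We can therefore fix $k_0$ so that, for all large even $n$, the event
\[
\cA'=\cA\cap\{S_k\ge\alpha_k+f_k\text{ for }k_0\le k\le n-k_0\}
\]
has probability at least $cn^{-3/2}$.

\smallskip
\textit{Step 2: the second moment.} Let $\cH_s$ be the event that $(V_k(s))_{k\le n}$ satisfies the conditions defining $\cA'$, and let $H=\sum_{0\le s<r}I(\cH_s)$. On $\cH_s$ we have $G_n(s)\ge m_n-C_0/\theta$. Since $e^{S_n}\ge n^{3/2}$ on $\cA'$, equation \eqref{mto} gives $\e H\ge c$.

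Suppose that $2^{n-k-1}\le|s-s'|<2^{n-k}$, where $0\le k<n$. No interval of length at most $2^{n-k-1}$ contains both sites. So $(Z_i(s'))_{i>k}$ is independent of the $\sigma$-field $\mathcal G$ generated by $(Z_i(s))_{i\le n}$ and $(Z_i(s'))_{i\le k}$. Put $x=V_k(s')-\alpha_k$. Then $\Pro(\cH_{s'}\mid\mathcal G)$ vanishes unless $x\ge\max(0,f_k-k_0)$. In that case, \eqref{mto} and \eqref{after} give
\[
\Pro(\cH_{s'}\mid\mathcal G)\le C\,2^{k-n}e^{\alpha_n-\alpha_k-x}(1+x)(n-k)^{-3/2}\le C\,2^{k-n}e^{-f_k/2},
\]
because $e^{\alpha_n-\alpha_k}(n-k)^{-3/2}\le2^{3/2}$. For given $s$ and $k$ there are at most $2^{n-k}$ such sites $s'$. Hence
\[
\e H^2\le\e H\,\Big(1+C\sum_{k<n}e^{-f_k/2}\Big)\le C\,\e H .
\]
Write $M=\max_{0\le s<r}G_n(s)$. By the Cauchy--Schwarz inequality, $\Pro(M\ge m_n-C_0/\theta)\ge\Pro(H>0)\ge c$ for all large even $n$.

\smallskip
\textit{Step 3: the mean.} Put $u_n=\e(m_n-M)^+$. The maximum $M'$ of $G_n$ over $[2r,3r)$ is an independent copy of $M$. The field $G_{n+2}$ is the sum of $G_n$ and an independent field, whose absolute value at each site has mean at most $2(a+b)\log2$. Evaluating $G_{n+2}$ at the first site in these two blocks at which $G_n$ equals $\max(M,M')$, we find that, for large even $n$,
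\begin{align*}
u_{n+2}&\le C+\e\big(m_n-C_0/\theta-\max(M,M')\big)^+\\
&\le C+\e\big[(m_n-M)^+\,I(M'<m_n-C_0/\theta)\big]\le C+(1-c)u_n .
\end{align*}
So $u_n$ is bounded along the even integers, as required.
\end{proof}

We now return to the traffic, and assume \eqref{A1}. For $j,s\in\Z$, put
\[
\eta_j(s)=I(j+K_j>s)-I(j>s),\qquad Y_n(s)=\sum_j\eta_j(s)\,I(|K_j|\le r),\qquad M_n=\max_{0\le s<r}Y_n(s).
\]
Thus $\eta_j=\mathbf 1_{[j,j+K_j)}$ if $K_j\ge0$, and $\eta_j=-\mathbf 1_{[j+K_j,j)}$ if $K_j<0$. Up to rounding, $Y_n$ is the number of overdue customers minus the number of early ones, among those displaced by at most $r$. Our errors will be measured by
\[
\kappa_n=1+\sup_{1\le x\le r}\big(|D_+(x)-a\log x|+|D_-(x)-b\log x|\big),
\]
which is $o(n)$ under \eqref{A1} and bounded under \eqref{A2}. Note that
\begin{equation}\label{tail}
r\,\Pro(|K_0|>r)\le2\,\e\big[\min(|K_0|,r)-\min(|K_0|,r/2)\big]\le C\kappa_n ,
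\end{equation}
and consequently
\begin{equation}\label{meanY}
\e Y_n(s)=\e[K_0;\,|K_0|\le r]=(a-b)\log r+O(\kappa_n).
\end{equation}

For integers $s\le t$, we have
\begin{equation}\label{cob}
N(s,t]-(t-s)=Y_n(s)-Y_n(t)+\sum_{j:\,|K_j|>r}\big[I(s<j+K_j\le t)-I(s<j\le t)\big].
\end{equation}
Let $R_n$ count the $j$'s with $|K_j|>r$ for which $j$ or $j+K_j$ lies in $(0,r]$. Then $\e R_n\le C\kappa_n$ by \eqref{tail}. By \eqref{disc} and \eqref{cob}, for integers $0\le t<r$,
\begin{equation}\label{WY}
\Big|W(t)-\max_{0\le s\le t}Y_n(s)+Y_n(t)\Big|\le1+R_n .
\end{equation}
In particular,
\begin{equation}\label{WM}
\e W(r-1)=\e M_n-(a-b)\log r+O(\kappa_n).
\end{equation}

\begin{prop}\label{Pmain}
Assume \eqref{A1}. For every $\beta>0$, every finite interval $T$ and every $w\in\R^T$,
\begin{equation}\label{cmp}
|\e F_\beta(w+Y_n)-\e F_\beta(w+G_n)|\le C_\beta\kappa_n,\qquad \e F_\beta(w+Y_n)\le\e F_\beta(w+B_n)+C_\beta\kappa_n .
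\end{equation}
If $a>0$ or $b>1$, then for even $n$,
\begin{equation}\label{max}
|\e M_n-m_n|\le C\kappa_n,\qquad \e\sup_{s\in\Z}\big[Y_n(s)-|s|/r\big]\le m_n+C\kappa_n .
\end{equation}
\end{prop}

\begin{proof}
We apply Proposition~\ref{Ppoi} to $\zeta_j=\eta_jI(|K_j|\le r)$. Only finitely many of these can be non-zero on $T$, and $p_j(s)\le\Pro(|K_0|\ge|j-s|)$. For $x\ge1$,
\[
\Pro(|K_0|\ge x)\le\frac{D(x)+2}{x}\le\frac{C\log(x+1)}{x},
\]
so $\sum_jp_j(s)^2\le C$. At a cost of $C_\beta$, we may therefore replace $Y_n$ in \eqref{cmp} by $\sum_j\hat\zeta_j$. This is an interval field. Its two-point functions vanish when $d=|s-s'|>r$, and for $d\le r$ they equal
\[
\e[(K_0^\pm-d)^+;\,K_0^\pm\le r]=\e\min(K_0^\pm,r)-\e\min(K_0^\pm,d)-(r-d)\Pro(K_0^\pm>r).
\]
With $\ell(d)=\log^+(r/\max(d,1))$, it follows from \eqref{tail} that
\begin{equation}\label{two}
\Sigma_+(s,s')=a\ell(d)+O(\kappa_n),\qquad \Sigma_-(s,s')=b\ell(d)+O(\kappa_n).
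\end{equation}
The two-point functions of $G_n$ are $a$ and $b$ times
\[
(\log2)\sum_{0\le k<n}(1-d2^{-k})^+=\ell(d)+O(1).
\]
Those of $B_n$ are at most $a\ell(d)+C$ and $b\ell(d)+C$, since an interval containing $s$ and $s'$ has length greater than $d$. On the diagonal they equal $a\ell(0)$ and $b\ell(0)$. Proposition~\ref{Pint} now gives \eqref{cmp}.

Suppose that $a>0$ or $b>1$, and take $T=[0,r)$. By \eqref{cmp} and Propositions~\ref{Pup} and~\ref{Plow},
\[
\e F_{\beta_0}(Y_n)\le m_n+C\kappa_n,\qquad \e F_{2\beta_0}(Y_n)\ge m_n-C\kappa_n .
\]
The inequality $\sum_se^{2\beta x(s)}\le e^{\beta\max x}\sum_se^{\beta x(s)}$ shows that
\[
2F_{2\beta_0}(Y_n)-F_{\beta_0}(Y_n)\le M_n\le F_{\beta_0}(Y_n),
\]
and the first part of \eqref{max} follows.

Finally, take $T=[-Lr,Lr)$ for a positive integer $L$, and $w(s)=-|s|/r$. Let $\Phi_i$ be $F_{\beta_0}$ of the restriction of $B_n$ to $[ir,(i+1)r)$. On this block $w\le1-|i|$. Since $c_0\le\beta_0$, Jensen's inequality and Proposition~\ref{Pup} give
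\[
\e F_{\beta_0}(w+B_n)\le\frac1{c_0}\,\e\log\sum_{i\in\Z}e^{c_0(\Phi_i+1-|i|)}\le m_n+C .
\]
We obtain the second part of \eqref{max} by using \eqref{cmp} and letting $L\to\infty$.
\end{proof}

\begin{theorem}\label{T2}
If \eqref{A1} holds with $a,b\in[0,\infty)$, then $\e W(t)/\log t\to\gamma(a,b)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $\e W(t)$ is non-decreasing, it suffices to consider $t=r-1$ with $n$ even. If $a>0$ or $b>1$, then \eqref{WM} and \eqref{max} give
\begin{equation}\label{Wr}
\e W(r-1)=m_n-(a-b)\log r+O(\kappa_n)=\mu(r)+O(\kappa_n),
\end{equation}
which proves the claim.

If $a=0$ and $b\le1$, then $\gamma=b$, and by \eqref{WM} we must show that $\e M_n=o(n)$. By \eqref{soft} and \eqref{cmp}, for every $\beta>0$,
\[
\Big|\e M_n-\e\max_{0\le s<r}G_n(s)\Big|\le\beta^{-1}\log r+C_\beta\kappa_n ,
\]
so this difference is $o(n)$. Now $G_n\le0$. Also, for any $b'>1$, the field $G_n$ stochastically dominates the corresponding field with parameters $(0,b')$. Proposition~\ref{Plow} therefore gives
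\[
\liminf_{n\to\infty}\frac{\e\max_{0\le s<r}G_n(s)}{\log r}\ge\gamma(0,b')-b'\ge\gamma(0,1)-b'=1-b' .
\]
Letting $b'\downarrow1$ completes the proof.
\end{proof}

\begin{corollary}\label{C1}
Suppose that $D_+(t)/\log t\to a$ and $D_-(t)/\log t\to b$, where $a,b\in[0,\infty]$ and $a+b>0$. If $a+b=\infty$, then $\e W(t)/\e W^*(t)\to1$. If $a+b<\infty$, then
\[
\frac{\e W(t)}{\e W^*(t)}\to\frac{\gamma(a,b)}{\gamma(b,a)},
\]
and this limit is greater than, equal to or less than $1$ according as $a>b$, $a=b$ or $a<b$.
\end{corollary}

\begin{proof}
Time reversal exchanges $a$ and $b$, and $\gamma>0$ when $a+b>0$. So the limits follow from Theorems~\ref{T1} and~\ref{T2}. Suppose that $a>b$, and let $\psi$ and $\theta$ correspond to $(a,b)$. Exchanging $a$ and $b$ replaces $\psi(u)$ by $\psi(-u)$. Hence
\[
\gamma(a,b)-\gamma(b,a)\ge\frac{\psi(\theta)-\psi(-\theta)}{\theta}=2(a-b)\,\frac{\sinh\theta-\theta}{\theta}>0 .
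\]
The case $a<b$ is symmetric.
\end{proof}

In particular, the order $\sqrt{\log t}$ in Theorem~\ref{T1}(i) cannot be improved.

We come finally to the expansion \eqref{mu}. For $\rho<1$, let $W_\rho(\infty)$ be the steady-state workload when the same traffic has service times equal to $\rho$. By \citet{Loynes}, it has the law of $\sup_{s\ge0}[\rho N(-s,0]-s]$.

\begin{theorem}\label{T3}
Suppose that \eqref{A2} holds with $a>0$ or $b>1$, and let $\mu(t)=\gamma\log t-\frac3{2\theta}\log\log t$, with $\gamma$ and $\theta$ given by \eqref{gamma} and \eqref{theta}. Then:
\begin{itemize}
\item[(i)] $\e W(t)=\mu(t)+O(1)$ as $t\to\infty$;
\item[(ii)] $\displaystyle\e\Big|\frac1t\int_0^tW(s)\,ds-\mu(t)\Big|=O(1)$ as $t\to\infty$;
\item[(iii)] $\displaystyle\e W_\rho(\infty)=\mu\Big(\frac1{1-\rho}\Big)+O(1)$ as $\rho\uparrow1$.
\end{itemize}
\end{theorem}

\begin{proof}
Here $\kappa_n$ is bounded. Part (i) follows from \eqref{Wr}, the monotonicity of $\e W(t)$, and the fact that $\mu$ varies by $O(1)$ on $[t,4t]$.

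(ii) We first show that $M_n$ is concentrated, by the argument of \citet{DH}. Let $n$ be even, and let $M_n'$ be the maximum of $Y_n$ over $[3r,4r)$. The rv $M_n$ depends only on the $K_j$ with $j<2r$, and $M_n'$ only on those with $j>2r$, so the two are i.i.d. By \eqref{max}, $\e\max(M_n,M_n')\le m_n+C$. Hence
\[
\e|M_n-\e M_n|\le\e|M_n-M_n'|=2\big(\e\max(M_n,M_n')-\e M_n\big)\le C,
\]
and so $\e|M_n-m_n|\le C$.

Write $\overline W(t)=t^{-1}\int_0^tW(s)\,ds$. By (i), $\e|\overline W(t)-\overline W(\lceil t\rceil)|\to0$, so we may take $t$ to be an integer. Choose $n$ even with $t<r\le4t$, and put $\overline Y=t^{-1}\sum_{i=1}^tY_n(i)$. Since $W(s)\le W(\lceil s\rceil)+1$, inequality \eqref{WY} gives
\[
\overline W(t)\le M_n-\overline Y+R_n+2 .
\]
By the independence of the $K_j$'s and by \eqref{two},
\[
\var\overline Y\le\frac1{t^2}\sum_{i,i'=1}^t\big(\Sigma_+(i,i')+\Sigma_-(i,i')\big)\le C .
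\]
Together with \eqref{meanY}, these bounds show that $\e(\overline W(t)-\mu(t))^+\le C$. On the other hand, integrating (i) gives $\e\overline W(t)=\mu(t)+O(1)$. So the negative part also has bounded mean.

(iii) Put $\varepsilon=(1-\rho)/\rho$ and $\Xi=\sup_{s\ge0}[N(-s,0]-s-\varepsilon s]$, so that $\e W_\rho(\infty)=\rho\,\e\Xi$. It suffices to show that $\e\Xi=\mu(1/\varepsilon)+O(1)$. Restricting to $s\le1/\varepsilon$ gives $\e\Xi\ge\e W(1/\varepsilon)-1$, and (i) yields the lower bound.

For the upper bound, use \eqref{tail} to fix $C_1\ge1$ such that $r\,\Pro(|K_0|>r)\le C_1$ for all $n$. Choose $n$ even with $3C_1\le\varepsilon r\le12C_1$. Let $A(s)$ be the number of customers with $|K_j|>r$ who arrive in $(-s,0]$. Rounding $s$ up to an integer, and using \eqref{cob} and $\varepsilon\ge(1+2C_1)/r$, we get
\[
\Xi\le1+\varepsilon+\sup_{s\in\Z_+}\big[Y_n(-s)-s/r\big]-Y_n(0)+\sup_{s\in\Z_+}\big[A(s)-2C_1s/r\big].
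\]
For each integer $i\ge1$, the rv $A(ir)$ is a sum of independent indicators with total mean at most $C_1i$. So $\e e^{A(ir)}\le e^{(e-1)C_1i}$. By Jensen's inequality, the mean of the last supremum is at most
\[
\log\sum_{i\ge1}\e e^{A(ir)-2C_1(i-1)}\le2C_1+\log\sum_{i\ge1}e^{-(3-e)C_1i}\le C .
\]
By \eqref{max} and \eqref{meanY}, we conclude that $\e\Xi\le m_n-(a-b)\log r+C=\mu(1/\varepsilon)+O(1)$.
\end{proof}

Formula \eqref{WY} suggests an interpretation of these results. The workload records the largest past value of the number of overdue customers minus the number of early ones. Lateness therefore acts through the upper tail of a nearly Poisson count, and earliness through its lighter lower tail. At the Cauchy threshold, the mean of the count and its largest deviation over $[0,t]$ are both of order $\log t$, so the two tails give different constants. For heavier perturbations the relevant deviations fall in the Gaussian range, where the two tails agree. The change in the formula for $\gamma(0,b)$ at $b=1$ matches the threshold for covering the line by random intervals \citep{Shepp}, the intervals here being the periods between an early arrival and the corresponding appointment.

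When $a=0$ and $b\le1$, we have determined only the limit of $\e W(t)/\log t$. In particular, Corollary~\ref{C1} leaves out the case $a=b=0$, which contains the finite-mean setting of \citet{AG22}. We also do not know whether $|\e W(t)-\e W^*(t)|=O(\log t)$ for every perturbation law.

\end{document}
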